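# Separating nonlinear classical codes from stabilizer states in quantum metrology with correlated erasure errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A probe state built from a classical code can keep Heisenberg scaling under erasures if the code is concatenated with long repetition codes. We ask whether repetition is necessary when the erased set follows an arbitrary known distribution. The answer changes at one quarter of the noiseless optimum of the quantum Fisher information (QFI). If some probe keeps on average a fixed fraction $\varepsilon>1/4$ of this optimum, then a single GHZ block has Heisenberg scaling. For every $\varepsilon<1/4$, there are erasure models in which a nonlinear code keeps the fraction $\varepsilon$, while the best stabilizer state keeps a vanishing fraction.

On $n$ qubits, a probe that keeps a fixed fraction $\varepsilon\le 1/4$ guarantees a stabilizer probe with QFI at least $n^{1+\varepsilon-o(1)}$. For small $\varepsilon$, no exponent beyond $1+O(\varepsilon)$ can be guaranteed. The largest advantage over stabilizer probes, taken over all erasure models, is a factor $n$ up to logarithms. Our separating models are designed for the purpose and have long-range correlations.

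## I. Introduction

Entanglement can raise the QFI of $n$ qubits in a classical field from order $n$ to order $n^2$. A GHZ state achieves this Heisenberg scaling, but loses it when one qubit is erased. Ouyang and Rengaswamy [1] proposed uniform superpositions over classical codes as a passive remedy, and bounded their QFI using the weight variances of shortened codes. Their boosting lemma gives Heisenberg scaling by concatenating a fixed outer code with repetition codes of growing length.

The framework of [1] admits nonlinear codes, but a boosted code works only if one of its repetition blocks escapes the erasures. Does the boosting lemma have a converse? That is, if an erasure model permits Heisenberg scaling at all, must it spare some large block of qubits with constant probability?

Earlier results are consistent with a positive answer. The QFI of a graph state is governed by classes of vertices with equal neighbourhoods [2], and that of a linear code by its dual codewords of weight two [3]. Certain symmetric states outside the stabilizer formalism tolerate a constant number of erasures [4, 5], but so do products of GHZ blocks. Under independent erasures, GHZ blocks come within a factor $e$ of the asymptotic optimum [6, 7]. Non-stabilizerness has also been studied in particular sensing protocols [8]. We know of no earlier erasure model in which all stabilizer probes fall short by an unbounded factor.

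### A. Field-sensing with an erasure model

The signal is $e^{-i\theta H}$, with $H=Z_1+\dots+Z_n$. For a probe $\psi$ and a set $E\subseteq[n]$, let $Q_E(\psi)$ be the QFI for $\theta$ once the qubits in $E$ are traced out.

An *erasure model* is a probability distribution $\mu$ on subsets of $[n]$. The probe may depend on $\mu$, and the measurement may also depend on $E$. The QFI of the experiment is then the average of $Q_E$, which we normalize by the noiseless optimum:
$$q(\psi)=\frac{1}{4n^2}\,\mathbb E_{E\sim\mu}\,Q_E(\psi).$$
Heisenberg scaling means that $q$ stays bounded away from zero.

Let $q_{\rm opt}$ be the supremum of $q$ over all probes, and $q_{\rm stab}$ the supremum over stabilizer states. Both allow any number of ancillas that neither feel the field nor get erased. For $P\subseteq[n]$, write
$$\alpha(P)=|P|/n,\qquad \beta(P)=\Pr_{E\sim\mu}[E\cap P=\emptyset].$$

### B. Probe states from classical codes

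We label bits by their $Z$ eigenvalues. A code is then a set $C\subseteq\{\pm1\}^n$, and its probe state is $|C|^{-1/2}\sum_{s\in C}|s\rangle$, with no ancillas. We write $Q_E(C)$ and $q(C)$ for this probe. The sum $S=\sum_i s_i$ equals $n$ minus twice the Hamming weight of $s$. Linear codes give stabilizer states.

### C. The main results and their implications

Our first result is that boosting has a converse above $q_{\rm opt}=1/4$ and none below it. Every erasure model satisfies
$$q_{\rm opt}\le \tfrac14+\tfrac34\sqrt{q_{\rm stab}}$$
(Theorem 5). On the other hand, there are explicit models and three-weight codes with $\liminf q(C)\ge1/4$ and $q_{\rm stab}\to0$ (Theorem 4).

Our second result describes what remains below the threshold. Fix $0<\varepsilon<1/4$, and consider models on any number of qubits with $q_{\rm opt}\ge\varepsilon$ and $\mathbb E|E|\le t$. Theorems 4 and 6 show that, as $t\to\infty$,
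$$t^{-\frac{1-4\varepsilon}{1-3\varepsilon}-o(1)}\;\le\;\inf q_{\rm stab}\;\le\;t^{-\frac{1-4\varepsilon}{1+4\varepsilon}+o(1)}.$$
Taking $t=n$ gives a stabilizer probe with QFI at least $n^{1+\varepsilon/(1-3\varepsilon)-o(1)}$. Thus Heisenberg scaling for any probe forces a polynomial quantum advantage for some product of GHZ blocks.

Our third result shows that this polynomial can be arbitrarily weak (Theorem 10). For every fixed $\delta>0$, some models give a nonlinear code QFI $\Omega(n^2)$ while holding all stabilizer states to $O(n^{1+\delta})$.

Section II proves the first two results, and Section III proves the third. Section IV discusses related methods and limitations. The Appendix states the standard inequalities (A1)–(A5) that we use.

## II. Bounds on the QFI for arbitrary erasure models

### A. Code probes and general probes

Under the disjointness condition of [1], the QFI of a code probe has an exact expression. The same block argument appears in lossy interferometry [6].

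**Lemma 1.** *Suppose that distinct codewords of $C$ stay distinct when the coordinates in $E$ are deleted. Then, for $s$ uniform in $C$,*
$$Q_E(C)=4\,\mathbb E\operatorname{Var}(S\mid s_E)=4\min_h\mathbb E\,(S-h(s_E))^2 .$$

*Proof.* The erased state is a mixture of the probe states of the shortened codes, weighted by the law of $s_E$. These states have disjoint supports in the computational basis, so they lie in orthogonal subspaces that the signal preserves. The QFI is therefore the average of their QFIs, which equal $4\operatorname{Var}(S\mid s_E)$. ∎

Given real unit vectors $u_1,\dots,u_n$, let $\bar u$ be their mean. Let $\Pi_E$ project onto $\operatorname{span}\{u_i:i\in E\}$, and put $d_E=\|\bar u-\Pi_E\bar u\|$. The next lemma is an instance of the purification bound of [9].

**Lemma 2.** *For every probe $\psi$ there are real unit vectors $u_i$ such that $Q_E(\psi)\le4n^2d_E^2$ for all $E$.*

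*Proof.* Purifying the probe with an ancilla cannot lower the QFI, so assume that it is pure. If $K$ is Hermitian and supported on $E$, then $e^{i\theta K}e^{-i\theta H}|\psi\rangle$ purifies the erased state. Since $Q_E$ does not depend on $\theta$, monotonicity at $\theta=0$ gives
$$Q_E(\psi)\le4\,\|(H-K)|\psi\rangle\|^2. \tag{1}$$
The vectors $u_i=Z_i|\psi\rangle$ have a real Gram matrix, so we may regard them as real. Minimize (1) over $K=\sum_{i\in E}w_iZ_i$ with real $w_i$. ∎

### B. The best stabilizer probe

The following formula is a variational form of the graph-state calculation in [2].

**Proposition 3.** *With the maximum taken over partitions $\mathcal P$ of $[n]$,*
$$q_{\rm stab}=\max_{\mathcal P}\sum_{P\in\mathcal P}\alpha(P)^2\beta(P)\;\le\;\max_{P\subseteq[n]}\alpha(P)\beta(P).$$

*Proof.* A product of GHZ states on the blocks of $\mathcal P$ attains the sum. Conversely, a stabilizer state has $\langle Z_iZ_j\rangle\in\{0,\pm1\}$. Its vectors $u_i$ therefore split into mutually orthogonal classes, and within a class they agree up to sign. A class that meets $E$ lies in the range of $\Pi_E$. Any other class $P$ contributes at most $\alpha(P)^2$ to $d_E^2$. Apply Lemma 2 and average over $E$. The last inequality holds because $\sum_P\alpha(P)=1$. ∎

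**Remark 1.** Consider a boosted code with $m$ equal repetition blocks and any outer code. Lemma 2 gives $Q_E=0$ when $E$ meets every block. Hence $q(C)\le\sum_P\beta(P)\le m^2q_{\rm stab}$, where the sum runs over the blocks. So $q_{\rm stab}\to0$ rules out Heisenberg scaling for all boosted codes of bounded outer length.

**Remark 2.** Mixtures of stabilizer states have $q\le q_{\rm stab}$ by convexity. Stabilizer states followed by arbitrary single-qubit unitaries have $q\le9q_{\rm stab}$. To see this, split the rotated Hamiltonian in (1) into its $X$, $Y$ and $Z$ parts, and apply the preceding proof to each part.

### C. Example: a three-weight code

**Theorem 4.** *Let $0<\varepsilon<1/4$, let $\kappa<\frac{1-4\varepsilon}{1+4\varepsilon}$, and let $t\ge1$ be an integer. For infinitely many $n$, there are a model that erases at most $t$ qubits and a code $C$ of distance greater than $t$ such that $q(C)\ge\varepsilon$ and $q_{\rm stab}\le t^{-\kappa}$.*

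*Proof.* Choose a rational $\rho\in(2\sqrt\varepsilon,1)$ with $\kappa':=\frac{1-\rho^2}{1+\rho^2}\ge\kappa$, and a function $\chi:[k]\to\{\pm1\}$ with mean $\rho$. Index $n=(2k)^m$ qubits by pairs $(x,z)\in\{\pm1\}^m\times[k]^m$. The code consists of the $4m$ words
$$(x,z)\mapsto\pm x_j,\qquad (x,z)\mapsto\pm\chi(z_j),\qquad j\in[m].$$
Its distance is at least $(1-\rho^2)n/2$, which exceeds $t$ for large $m$. Words of the first kind have $S=0$, and words of the second kind have $|S|=\rho n$.

To draw $E$, choose a uniform $y\in\{\pm1\}^m$ and then sample $t$ positions independently. In each sample, $z$ is uniform, and $x$ is obtained by flipping each coordinate of $y$ independently with probability $(1-\rho)/2$.

For nonempty $P$, put $f(x)=\Pr_z[(x,z)\in P]$. We have $(1-u)^t\le(tu)^{-\kappa'}$ for $0<u\le1$. With the noise operator $T_\rho$ and (A2), this gives
$$\beta(P)=\mathbb E(1-T_\rho f)^t\le t^{-\kappa'}\,\mathbb E(T_\rho f)^{-\kappa'}\le\frac{t^{-\kappa'}}{\mathbb Ef^{\kappa'}}\le\frac{t^{-\kappa'}}{\alpha(P)}.$$
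Proposition 3 now gives $q_{\rm stab}\le t^{-\kappa}$.

For $w\in\{\pm1\}^t$, let $a_w$ and $b_w$ be the fractions of words of the first and second kind that read $w$ on the samples. The readings of the words $x_j$ are independent across $j$, as are those of the words $\chi(z_j)$. Up to a global sign, each reading consists of $t$ independent signs of mean $\rho$. Both kinds are closed under negation, so $a_w$ and $b_w$ converge in probability to the same positive limit as $m\to\infty$.

Conditional variances can only decrease when $S$ is replaced by $|S|$. By Lemma 1 and bounded convergence,
$$q(C)\ge\rho^2\,\mathbb E\sum_w\frac{a_wb_w}{2(a_w+b_w)}\longrightarrow\frac{\rho^2}{4}>\varepsilon .\qquad∎$$

For large $t$, the erasures in this example are likely to hit any given large block. Even so, they reveal almost nothing about which kind of word is present.

### D. Converses to the boosting lemma

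Both converses use the following identity, valid for uniform $I\in[n]$:
$$\mathbb E\,\|u_I-2\bar u\|^2=1. \tag{2}$$

**Theorem 5.** *Every erasure model has a set $P$ such that $q_{\rm opt}\le\frac14+\frac34\alpha(P)\beta(P)$. In particular, $q_{\rm opt}\le\frac14+\frac34\sqrt{q_{\rm stab}}$. If $q_{\rm opt}\ge\varepsilon>1/4$, then a GHZ state on $P$ has $q\ge(4\varepsilon-1)^2/9$.*

*Proof.* By (A5), we can couple a uniform $I$ with $E\sim\mu$ so that, for some $P$,
$$\Pr[I\notin E]=\alpha(P)+\beta(P)-1\le\alpha(P)\beta(P).$$
If $I\in E$, then $d_E^2\le\|\bar u-u_I/2\|^2$. In every case,
$$d_E^2\le\|\bar u\|^2=\|\bar u-u_I/2\|^2+\langle\bar u,u_I\rangle-\tfrac14\le\|\bar u-u_I/2\|^2+\tfrac34 .$$
Average these bounds, and use (2) and Lemma 2. The GHZ state on $P$ has $q=\alpha(P)^2\beta(P)\ge(\alpha(P)\beta(P))^2$, which gives the remaining claims. ∎

Below the threshold, one coupling is not enough. We instead recouple repeatedly, conditioning each time on a random vector.

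**Theorem 6.** *Let $0<\varepsilon\le1/4$ and $\kappa>\frac{1-4\varepsilon}{1-3\varepsilon}$. For all $t\ge t_0(\varepsilon,\kappa)$ and all $n$, every erasure model with $\mathbb E|E|\le t$ and $q_{\rm opt}\ge\varepsilon$ has $q_{\rm stab}\ge t^{-\kappa}$.*

*Proof.* Choose $\varepsilon_0\in(0,\varepsilon)$ and $\lambda\in(0,1/2)$ so that $c=\frac{1-4\varepsilon_0}{1-3\varepsilon_0}$ satisfies $c+6\lambda\le\kappa$. Set
$$T=\ln t,\qquad p=\frac{\varepsilon-\varepsilon_0}{2},\qquad M=\frac tp+T,\qquad \sigma^2=2(c-c^2+\lambda)T.$$
Implicit constants depend only on $\varepsilon$ and $\kappa$. Suppose that $q_{\rm stab}<t^{-\kappa}$.

*Step 1: preparation.* Lemma 2 supplies unit vectors with $\mathbb E d_E^2\ge\varepsilon_0+p$. Since $d_E\le1$, the event $d_E^2\ge\varepsilon_0$ has probability at least $p$. Let $\mu_0$ be $\mu$ conditioned on this event. On its support, define the unit vector $v_E=(\bar u-\Pi_E\bar u)/d_E$. It is orthogonal to $u_i$ for $i\in E$, and $\langle v_E,\bar u\rangle\ge\sqrt{\varepsilon_0}$.

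Take a maximal family of disjoint sets $P$ with $\alpha(P)\beta(P)>t^{\lambda-\kappa}$, and let $R$ be its union. Proposition 3 gives $\alpha(R)\le t^{-\lambda}$. By maximality,
$$\alpha(P)\Pr_{\mu_0}[E\cap P=\emptyset]\le t^{\lambda-\kappa}/p\qquad\text{whenever }P\cap R=\emptyset. \tag{3}$$

Call a random pair $(I,G)$ *admissible* if $I$ is uniform on $[n]$, $G$ is a standard Gaussian vector, and the functions $f_i(G)=n\Pr[I=i\mid G]$ satisfy $\frac1n\sum_i\|f_i\|_\infty\le M$. Its *value* is $\tau=\mathbb E\langle G,u_I\rangle$. An independent pair is admissible.

For an admissible pair, $\mathbb E\exp(\langle G,u_I\rangle^2/4)\le\sqrt2M$. Jensen's inequality then gives
$$\mathbb E\langle G,u_I\rangle^2=O(T). \tag{4}$$
From any admissible pair of value $\tau$, we will build another whose value $\tau^+$ satisfies
$$c\tau+\sigma\sqrt{\varepsilon_0}-O(1)\;\le\;\tau^+\;\le\;\sqrt{2(1-4\varepsilon_0)T}+O(1). \tag{5}$$

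*Step 2: two posterior bounds.* Draw $E\sim\mu_0$ and a standard Gaussian vector $G'$, independently of each other and of $(I,G)$. Put
$$G_1=cG+\sqrt{1-c^2}\,G',\qquad Y=G_1+\sigma v_E.$$
Let $\pi_Y$ and $\nu_Y$ be the conditional laws of $I$ and $E$ given $Y$.

We have $n\Pr[I=i\mid G_1]=U_cf_i(G_1)$, where $U_c$ is the Gaussian noise operator. The vector $Y$ arises from $G_1$ by adding independent noise. Jensen's inequality, (A3) and (A4) therefore give
$$\mathbb E\,(n\pi_Y(I))^\lambda\le\frac1n\sum_i\|U_cf_i\|_{1+\lambda}^{1+\lambda}\le\frac1n\sum_i\|f_i\|_\infty^{c^2\lambda(1+\lambda)}\le M^{c^2\lambda(1+\lambda)}.$$
By Markov's inequality, $n\pi_Y(I)\le K_1:=t^{c^2+2\lambda}$ except with probability $O(t^{-\lambda^2})$.

Let $\varphi$ be the standard Gaussian density, and let $\varphi_1$ be the density of $Y$. Bayes' rule gives
$$\frac{\nu_Y(E)}{\mu_0(E)}=e^{\sigma^2/2}\cdot e^{\sigma\langle G_1,v_E\rangle}\cdot\frac{\varphi(Y)}{\varphi_1(Y)}.$$
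Here $\langle G_1,v_E\rangle$ is standard normal, and the last factor has mean one. Each of the last two factors is thus at most $t^{\lambda/2}$ except with probability $t^{-\Omega(1)}$. Outside these events, $\nu_Y(E)/\mu_0(E)\le K_2:=t^{c-c^2+2\lambda}$.

*Step 3: recoupling.* Given $Y$, call $i$ good if $i\notin R$ and $n\pi_Y(i)\le K_1$. Call $E$ good if $\nu_Y(E)\le K_2\mu_0(E)$. For any $P$, apply (3) to the set of its good elements, and use $a+b-1\le ab$ for $a,b\in[0,1]$. This gives
$$\pi_Y(P)+\nu_Y(E\cap P=\emptyset)-1\le\pi_Y(\text{bad})+\nu_Y(\text{bad})+K_1K_2t^{\lambda-\kappa}/p .$$
The last term is at most $t^{-\lambda}/p$, so the right side has mean $t^{-\Omega(1)}$.

Apply (A5) conditionally on $Y$. The coupling can be chosen measurably, because it solves a finite linear program. We obtain $I^*$ and $E^*$ such that
$$(I^*,Y)\sim(I,Y),\qquad(E^*,Y)\sim(E,Y),\qquad\Pr[I^*\notin E^*]\le t^{-\Omega(1)}.$$
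In particular, $G^*=Y-\sigma v_{E^*}$ is standard Gaussian and independent of $E^*$.

For large $t$, we can choose an event $F\subseteq\{I^*\in E^*\}$ of probability exactly $1-1/T$. On $F$, put $I^+=I^*$. Off $F$, let $I^+$ be a fresh independent sample from the law of $I^*$ given $F^c$. Then $I^+$ is uniform, and
$$\Pr[I^+=i\mid G^*]\le\Pr_{\mu_0}[i\in E]+T/n.$$
These bounds sum to at most $M$, so $(I^+,G^*)$ is admissible. Its value is
$$\tau^+=\mathbb E\big[1_F\langle G^*,u_{I^*}\rangle\big]+O(1).$$

*Step 4: proof of (5).* On $F$ we have $\langle G^*,u_{I^*}\rangle=\langle Y,u_{I^*}\rangle$. By (4), the latter has second moment $O(T)$. Removing $1_F$ therefore changes its mean by $O(1)$, by Cauchy–Schwarz. Since $\mathbb E\langle Y,u_I\rangle\ge c\tau+\sigma\sqrt{\varepsilon_0}$, the lower bound follows.

For the upper bound, put $\xi=1_F(u_{I^*}-2\Pi_{E^*}\bar u)$. Independence of $G^*$ and $E^*$ gives $\tau^+=\mathbb E\langle G^*,\xi\rangle+O(1)$. For $i\in E$, Pythagoras' theorem gives
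$$\|u_i-2\Pi_E\bar u\|^2=\|u_i-2\bar u\|^2-4d_E^2.$$
Hence $\mathbb E\|\xi\|^2\le1-4\varepsilon_0(1-1/T)$ by (2).

The vector $\xi$ belongs to a list of at most $|E^*|+1$ vectors determined by $E^*$. Summing over this list shows that, for every $a>0$,
$$\mathbb E\exp\big(a\langle G^*,\xi\rangle-a^2\|\xi\|^2/2\big)\le t/p+1.$$
Applying Jensen's inequality and optimizing $a$ gives
$$\mathbb E\langle G^*,\xi\rangle\le\sqrt{2\ln(t/p+1)\,\mathbb E\|\xi\|^2}.$$
This proves (5).

*Step 5: iteration.* The error terms in (5) are uniform over admissible pairs. Iterating from an independent pair yields
$$\frac{\sigma\sqrt{\varepsilon_0}}{1-c}\le\sqrt{2(1-4\varepsilon_0)T}+O(1).$$
The square of the left side equals $2T\big(1-4\varepsilon_0+\lambda\varepsilon_0/(1-c)^2\big)$. This is a contradiction for large $t$. ∎

## III. A nearly quadratic separation

In Theorem 4, $n$ is much larger than $t$, so the gap grows slowly with $n$. We now label the qubits by vectors and erase those that lie exactly on a random hyperplane. Exactness lets a code hide information along the normal direction. The main task is to show that such a thin set still hits every large block with high probability.

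Throughout this section, implicit constants are absolute. The density of a random vector in $\{\pm1\}^m$ is taken relative to the uniform law.

### A. Inner products on large sets

The first lemma places an inner product in a prescribed window.

**Lemma 7.** *Let $x,y\in\{\pm1\}^m$ be independent, with densities $f\le e^A$ and $g\le e^B$. Assume $0<A,B\le10^{-5}m$ and $AB\ge m$, and put $W=1000\sqrt{AB}$. If $|r|\le16W$, then*
$$\Pr\big[\,|\langle x,y\rangle-r|\le W\,\big]\ge\tfrac12\exp(-10^9AB/m).$$

*Proof.* Write $X=\langle x,y\rangle$ and
$$\phi(z)=\mathbb Ee^{zX}=(\cosh z)^m\langle f,T_{\tanh z}\,g\rangle.$$
For $|z|\le33W/m$, the numbers $a=|z|\sqrt{B/A}$ and $b=|z|\sqrt{A/B}$ are below $1/2$. Hence (A1) and (A4) give
$$|\ln\phi(z)-m\ln\cosh z|\le4|z|\sqrt{AB}=0.004\,|z|W. \tag{6}$$

Choose $z$ with $m\tanh z=r$. Since $|r|\le0.16m$, we have $|z|\le32W/m$. Let $\Pr_z$ be the law tilted by $e^{zX}$, and take $h=\pm W/m$. Using (6) and $(\ln\cosh)''\le1$,
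$$\Pr_z[\pm(X-r)\ge W]\le e^{-W^2/m-hr}\,\frac{\phi(z+h)}{\phi(z)}\le e^{(-1+0.5+0.26)W^2/m}\le\tfrac14 .$$
The window therefore has tilted probability at least $1/2$. Its original probability is at least
$$\tfrac12\phi(z)e^{-17|z|W}\ge\tfrac12e^{-18|z|W}\ge\tfrac12e^{-576W^2/m}.\qquad∎$$

In much higher dimension, an exact value can be prescribed. The proof follows the Fourier method of Klartag and Regev [10].

**Lemma 8.** *Let $m$ be a sufficiently large multiple of $4$. Let $x,y\in\{\pm1\}^m$ be independent, each with an even number of minus signs, and with densities $f,g\le\exp(m^{1/8})$. If $4\mid r$ and $|r|\le8000\sqrt m$, then $\Pr[\langle x,y\rangle=r]=\Omega(m^{-1/2})$.*

*Proof.* Let $h$ be the indicator of $\{w\in\{\pm1\}^m:\sum_lw_l=r\}$, and let $p=\mathbb Eh=\Theta(m^{-1/2})$. The probability equals $\sum_{V\subseteq[m]}\hat f(V)\hat g(V)\hat h(V)$. All three functions are supported on even vectors, so their Fourier coefficients are unchanged when $V$ is complemented. The sets $\emptyset$ and $[m]$ contribute $2p$.

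For $|V|=k$, symmetry and Parseval's identity give $|\hat h(V)|\le\sqrt p\,\binom mk^{-1/2}$. Put $A=\lceil m^{1/8}\rceil$. By (A1) and (A4), $\langle f,T_{1/A}f\rangle\le e^2$. Together with Parseval's identity, this gives
$$\sum_{|V|=k}\hat f(V)^2\le\min(e^2A^k,e^A),$$
and the same holds for $g$. By Cauchy–Schwarz, the remaining terms have total magnitude at most
$$2\sqrt p\,\Big(e^2\sum_{k=1}^{A}(A^3/m)^{k/2}+m\,e^A(A/m)^{A/2}\Big)=O(\sqrt p\,m^{-5/16})=o(p).\qquad∎$$

We combine these lemmas using blocks of increasing dimension and decreasing weight. Each block corrects the error left by the previous ones.

Let $L=\lceil\ln n\rceil$, let $J$ be the least integer with $4^J\ge L^7$, and put $m_j=10^{10}\,4^jL$. Let $\Lambda$ be the set of tuples $x=(x_0,\dots,x_J)$ with $x_j\in\{\pm1\}^{m_j}$, where $x_J$ has an even number of minus signs. Define
$$[x,y]=\sum_{j=0}^J16^{-j}\langle x_j,y_j\rangle .$$
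The total dimension is $D=\sum_jm_j=O(L^8)$, but $[x,x]$ equals a fixed number $\Sigma=\Theta(L)$.

**Proposition 9.** *Let $n$ be large, and let $0\le r\le L$ be an integer. Let $\mathcal X,\mathcal Y\subseteq\Lambda$ have relative sizes $\alpha,\beta\ge1/n$. For independent uniform $x\in\mathcal X$ and $y\in\mathcal Y$,*
$$\Pr\big[[x,y]=r\big]\ge\beta\,e^{-r^2/L}L^{-O(1)}.$$

*Proof.* Consider prefixes $(x_0,\dots,x_{j-1})$ with $1\le j\le J$. Whenever the fraction of a prefix's extensions that lie in $\mathcal X$ is positive but below $\alpha/(2J)$, delete those extensions. Each prefix is emptied at most once, so at least half of $\mathcal X$ remains. Treat $\mathcal Y$ likewise. Restricting to the remaining sets costs at most a factor $4$.

Given their prefixes, $x_j$ and $y_j$ are now independent, with densities at most $4J/\alpha$ and $4J/\beta$. Put
$$A=2L,\qquad B=\ln(4J/\beta)+r^2/L\le3L,$$
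$$B_j=\max(B,m_j/A),\qquad W_j=1000\sqrt{AB_j}.$$
Define residuals by $r_0=r$ and $r_{j+1}=16(r_j-\langle x_j,y_j\rangle)$. Then $[x,y]=r$ exactly when $\langle x_J,y_J\rangle=r_J$.

Since $AB\ge r^2$, we have $|r_0|\le16W_0$. Suppose that $j<J$ and $|r_j|\le16W_j$. Lemma 7, with parameters $A$ and $B_j$, gives $|r_{j+1}|\le16W_j\le16W_{j+1}$ with conditional probability at least $\frac12\exp(-10^9AB_j/m_j)$. All $J$ steps succeed with probability at least
$$2^{-J}\exp\Big(-10^9J-10^9\sum_j\frac{AB}{m_j}\Big)\ge e^{-B}L^{-O(1)}.$$

On success, $r_J$ is a multiple of $16$. Since $AB\le m_{J-1}$, we also have $|r_J|\le16W_{J-1}=8000\sqrt{m_J}$. Finally $3L\le m_J^{1/8}$, so Lemma 8 completes the last step with probability $\Omega(L^{-4})$. ∎

### B. The erasure model and a code of halfspaces

**Theorem 10.** *There are absolute constants $c_1,c_2>0$ such that the following holds for all sufficiently large $n$ and all $\delta\in[1/\ln n,1]$. There are an erasure model $\mu$ and a code $C$ of length $n$ such that*
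$$Q_E(C)\ge c_1\delta n^2\quad\text{for every }E\text{ in the support of }\mu,$$
*while every stabilizer probe, with any number of ancillas, has*
$$\mathbb E_{E\sim\mu}\,Q_E\le n^{1+\delta}(\ln n)^{c_2}.$$

*Proof.* Set
$$r=\lfloor\sqrt\delta\ln n\rfloor,\qquad b=\big\lceil\log_2\big(4n^2(n+1)^{D+1}\big)\big\rceil,\qquad N=n-b.$$
Note that $b=L^{O(1)}$. For $x\in\Lambda$, let $\tilde x=\Sigma^{-1/2}(4^{-j}x_j)_j$. This is a unit vector, and $\langle\tilde x,\tilde y\rangle=[x,y]/\Sigma$.

*The model.* Give the first $N$ qubits labels $x^{(1)},\dots,x^{(N)}\in\Lambda$. Draw $y\in\Lambda$ uniformly, and erase
$$E_y=\{i\le N:[x^{(i)},y]=r\}.$$
Write $\Gamma(y^1,\dots,y^k)=\{x\in\Lambda:[x,y^l]\ne r\text{ for all }l\}$. We fix labels with two properties:

1. $\|\sum_i\tilde x^{(i)}\|\le2\sqrt N$.
2. Whenever $\Gamma(y^1,\dots,y^k)$ has relative size below $1/n$, it contains the labels of at most $2k\ln|\Lambda|$ qubits.

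To see that such labels exist, draw them independently and uniformly. Then $\mathbb E\|\sum_i\tilde x^{(i)}\|^2=N$, so the first property holds with probability at least $3/4$.

For a fixed tuple in the second property, the count $X$ is binomial with mean below one, so $\mathbb Ee^X<6$. The tuple violates the property with probability at most $6|\Lambda|^{-2k}$. The sum over all $k\ge1$ and all $|\Lambda|^k$ tuples is $o(1)$.

*Stabilizer probes.* Let $P\subseteq[N]$ have $\beta=\beta(P)\ge1/n$, and let $\mathcal Y=\{y:E_y\cap P=\emptyset\}$. We choose $y^1,y^2,\ldots\in\mathcal Y$ greedily, starting from $\Gamma=\Lambda$. As long as $\Gamma$ has relative size at least $1/n$, Proposition 9 supplies an element of $\mathcal Y$ that removes a fraction at least
$$\eta=\beta\,n^{-\delta}L^{-O(1)}$$
of $\Gamma$. The relative size drops below $1/n$ after $k\le\lceil L/\eta\rceil$ steps.

All labels of qubits in $P$ remain in $\Gamma$. The second property therefore gives
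$$|P|\,\beta(P)\le2k\beta\ln|\Lambda|\le n^\delta L^{O(1)}.$$
The final bound is trivial when $\beta(P)<1/n$. Including the last $b$ qubits in $P$ adds at most $b$ to it. By Proposition 3, the average QFI is at most $4n\max_P|P|\beta(P)\le n^{1+\delta}L^{O(1)}$.

*The code.* Put $\rho=r/\Sigma=\Theta(\sqrt\delta)$, which is below one. Define unit vectors in $\mathbb R^{D+1}$ by
$$u_i=\frac{(\rho,\tilde x^{(i)})}{\sqrt{1+\rho^2}},\qquad v_y=\frac{(1,-\tilde y)}{\sqrt2}.$$
Then $u_i\perp v_y$ for $i\in E_y$. By the first property, $\sum_i\langle u_i,v_y\rangle\ge(N\rho-2\sqrt N)/2$ for every $y$.

Let $G$ be a standard Gaussian vector. Put $s_i=\operatorname{sign}\langle G,u_i\rangle$ and $S'=\sum_{i\le N}s_i$. The standard normal variable $\langle G,v_y\rangle$ is independent of $s_{E_y}$. For any function $h$, Cauchy–Schwarz therefore gives
$$\|S'-h(s_{E_y})\|_2\ge\mathbb E\big[S'\langle G,v_y\rangle\big]=\sqrt{\tfrac2\pi}\sum_i\langle u_i,v_y\rangle=\Omega(\sqrt\delta\,n). \tag{7}$$

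It remains to replace the law of $s$ by a uniform law on a code. The $N$ hyperplanes $u_i^\perp$ cut $\mathbb R^{D+1}$ into at most $(n+1)^{D+1}$ regions, so at most that many patterns $s$ have positive probability. Choose a map $\ell\mapsto s(\ell)$ from $\{\pm1\}^b$ to these patterns so that each pattern's frequency is within $2^{-b}$ of its probability. Define
$$C=\{(s(\ell),\ell):\ell\in\{\pm1\}^b\}.$$

The coordinates holding $\ell$ are never erased, so Lemma 1 applies. Its minimum may be restricted to $|h|\le n$. For such $h$, rounding the probabilities changes $\mathbb E(S'-h)^2$ by at most $4n^2(n+1)^{D+1}2^{-b}\le1$. Passing from $S'$ to the full sum $S$ changes the $L^2$ norm by at most $b$. Since $b+1=o(\sqrt\delta\,n)$, (7) gives $Q_{E_y}(C)=\Omega(\delta n^2)$ for every $y$. ∎

**Corollary 11.** *Every erasure model satisfies $q_{\rm opt}\le n\,q_{\rm stab}$. For all large $n$, some model and code satisfy $q(C)/q_{\rm stab}\ge n/(\ln n)^{O(1)}$.*

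*Proof.* Every probe has $Q_E\le4(n-|E|)^2$, whereas $|+\rangle^{\otimes n}$ has $Q_E=4(n-|E|)$. For the second claim, take $\delta=1/\ln n$ in Theorem 10. ∎

## IV. Discussions

Stabilizer probes and nonlinear codes rely on different features of the noise. A stabilizer probe needs large blocks that the erasures miss. A code satisfying the disjointness condition only needs the erased bits to leave its weight uncertain. Above one quarter of the noiseless QFI, the second feature forces the first.

For small fixed $\varepsilon$, Theorem 6 and Theorem 10 with $\delta=4\varepsilon/c_1$ show that the best guarantee on the stabilizer QFI is $n^{1+\Theta(\varepsilon)}$. The separation in Theorem 10 also holds for the worst-case QFI over the support of $\mu$, because the code works for every such pattern.

The closest mathematical precedents concern semidefinite relaxations of graph colouring and independent sets. Theorem 6 plays the role of the rounding theorems in [11, 12]. Here a block must avoid an entire random set, and we use iterated couplings to arrange this. Sampling a geometric example follows the gap constructions of [13, 14]. Proposition 9 is a weighted counting statement of Frankl–Rödl type [15], and the greedy argument is the method of Kleitman and Winston [16]. The Gaussian signs and the constant $\sqrt{2/\pi}$ come from hyperplane rounding [17, 18].

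We do not claim that our separating models describe existing hardware. Theorem 10 uses randomly chosen labels, has very large constants, and leaves polylogarithmically many qubits unerased, although stabilizer probes may use those qubits too. All our results concern the QFI, and we have not supplied efficient optimal measurements.

Three questions remain. First, what is the exact exponent between those of Theorems 4 and 6? Second, does $q_{\rm opt}\ge1/4$ force a constant lower bound on $q_{\rm stab}$? Theorem 6 gives only $t^{-o(1)}$ at this endpoint. Third, can erasures with simple shapes in two or three dimensions produce an unbounded separation?

## Appendix: Background on hypercontractivity and couplings

Write $\|f\|_p=(\mathbb E f^p)^{1/p}$ for $f\ge0$ and $p\neq0$, and $\langle f,g\rangle=\mathbb Efg$. On the uniform cube, $T_w$ averages a function over independent flips of each coordinate with probability $(1-w)/2$.

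For $f,g\ge0$, $0\le a,b<1$ and $|w|\le\sqrt{ab}$, the inequalities of Borell and of Bonami–Beckner state [19, 20]
$$\|f\|_{1-a}\|g\|_{1-b}\le\langle f,T_wg\rangle\le\|f\|_{1+a}\|g\|_{1+b}. \tag{A1}$$
Negative $w$ reduces to positive $w$ on replacing $g(y)$ by $g(-y)$. The one-function form of Borell's inequality [20] gives
$$\|T_\rho f\|_{-\kappa}\ge\|f\|_\kappa\qquad\text{for }0<\kappa<1,\quad 0\le\rho\le\sqrt{\tfrac{1-\kappa}{1+\kappa}}. \tag{A2}$$

In Gaussian space, let $U_cf(x)=\mathbb Ef(cx+\sqrt{1-c^2}\,G)$. For $0\le c\le1$ and $\lambda\ge0$, Nelson's inequality [19] states
$$\|U_cf\|_{1+\lambda}\le\|f\|_{1+c^2\lambda}. \tag{A3}$$

If $\mathbb Ef=1$ and $0\le f\le e^A$, then $f^{1+a}\le e^{aA}f$ and $f^{1-a}\ge e^{-aA}f$ for $0\le a\le1/2$. For such $a$, it follows that
$$\|f\|_{1+a}\le e^{aA},\qquad\|f\|_{1-a}\ge e^{-2aA}. \tag{A4}$$

Finally, let $\pi$ be a law on $[n]$ and $\nu$ a law on subsets of $[n]$. By the finite case of Strassen's theorem [21], which is the max-flow min-cut theorem, there is a coupling of $I\sim\pi$ and $E\sim\nu$ with
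$$\Pr[I\notin E]=\max_{P\subseteq[n]}\big(\pi(P)+\nu(E\cap P=\emptyset)-1\big). \tag{A5}$$
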